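\documentclass[letterpaper,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\q}{\mathbf q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[Limits on Identifying a Hybrid]{Semialgebraic Limits on Identifying a Hybrid from Three-Taxon Jukes-Cantor Site Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Currie et al.\ (2026) showed that the site-pattern distribution of three taxa sometimes reveals which taxon is the hybrid, provided the network is known to be a single triangle. We determine exactly how much of this conclusion survives when the network is arbitrary, keeping their setting of three taxa, Jukes-Cantor substitution and no coalescence. We give a complete semialgebraic description of the distributions produced by networks, of any level, in which a specified leaf has no reticulation among its ancestors. Apart from the tree distributions, all of them come from one level-2 network, in which the lineage of that leaf donates genetic material to the other two. It follows that the data force a leaf to have hybrid ancestry if and only if one quadratic inequality holds. For a triangle whose parent species are at distance $\ell$, this requires the hybridization to be younger than $\ell^2/3$, whereas among triangles the cutoff can be of order $\ell$. Beyond the quadratic cutoff, a history with the direction of gene flow reversed fits the data exactly. Finally, when two of the three pairs of sequences differ at no more than $3/8$ of their sites, we describe the union of all network models and show that two reticulations always suffice. The constant $3/8$ is optimal for the latter statement.
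\end{abstract}

\maketitle

\section{Introduction}

Phylogenetic networks describe evolutionary histories that include hybridization or gene flow. Once reticulation has been detected among a few species, one would like to know which of them received the foreign material. For the shortest cycles of a network this is difficult. Identifiability theorems for site-pattern data typically exclude triangles or leave their orientation undetermined \citep{GL18,G21,E25,B26,CF26}.

\citet{C26} recently found that inequalities can orient a triangle. They described the Jukes-Cantor models $\cM_1,\cM_2,\cM_3$ of the three 3-leaf triangle networks, where leaf $i$ is the hybrid in $\cM_i$, and showed that $\cM_1\setminus(\cM_2\cup\cM_3)$ is full-dimensional. A triangle produces a distribution in this set exactly when its hybridization is younger than a certain cutoff. In that case neither of the other two triangles explains the data.

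The number of reticulations in a history is seldom known in advance, and even unsampled lineages may take part in them. It is therefore natural to ask how far this result extends when the competing explanations are arbitrary networks. The following example shows that it does not extend in full.

\begin{example}\label{ex:intro}
Take the clock-like triangle of \citet[Example~1.1]{C26}, which has the form $\cN_1$ in Figure~\ref{fig:networks}. Leaf 1 inherits half of its sites from each of two parents at distance $\ell$, the leaf edges have length $s$, and the reticulation edges have negligible length. Let $\ell=0.1$ and $s=0.02$ expected substitutions per site. The distribution lies in neither $\cM_2$ nor $\cM_3$, so among triangles it identifies leaf 1 as the hybrid.

Now take a clock-like tree in which species 2 and 3 split at height about $0.097$, and species 1 splits from their ancestor at height about $0.126$. Just before the present, let each of 2 and 3 receive about $61\%$ of its sites from species 1. This is the network $\cU_1$ in Figure~\ref{fig:networks}. With the exact parameters given in Appendix~\ref{app:clock}, the two histories have the same site-pattern distribution. In the first, species 1 is the only recipient of gene flow. In the second, it is the only species that receives none.
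\end{example}

In this work we find the exact extent of this phenomenon, for three taxa under the Jukes-Cantor model without coalescence. Call a leaf \emph{unadmixed} if none of its ancestors is a reticulation. Our main result, Theorem~\ref{thm:main}, describes all distributions of all networks in which leaf 1 is unadmixed, and shows that the tree and $\cU_1$ already produce every one of them. As a consequence, a network distribution forces leaf 1 to have hybrid ancestry if and only if its Fourier coordinates satisfy
\begin{equation}\label{eq:criterion}
q_{\mathtt{CGT}}\le q_{\mathtt{CAC}}\,q_{\mathtt{CCA}}.
\end{equation}
Thus the conclusion of Currie et al.\ holds against every network on the region \eqref{eq:criterion}, and at no other point. In Example~\ref{ex:intro} with $\ell$ small, the cutoff for $s$ drops from about $\ell/3.2$ to about $\ell^2/3$. We also decide when one or two reticulations can explain a distribution. If at least two of the three pairs of sequences differ at no more than $3/8$ of their sites, this gives a complete description of the union of all network models.

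The closest earlier results are the following. The polynomial in \eqref{eq:criterion} occurs in \citet{C26} among the constraints on $\cM_2$ and $\cM_3$. What is new here is that it constrains networks of every level, and that it is the only constraint that lack of admixture adds. \citet{E25} introduced a cubic inequality separating 3-leaf trees from small networks, and \citet{B26} extended this separation to arbitrary level. Those results detect reticulation, but do not locate it or say which distributions occur. In population genetics, a negative value of the $f_3$ statistic certifies admixture from allele frequencies \citep{P12}. Criterion \eqref{eq:criterion} plays a similar role when there is one sequence per taxon.

The paper is organized as follows. \textit{Materials and Methods} sets up the models and parameterizes the networks $\cN_1$ and $\cU_1$. In \textit{Results}, we state the semialgebraic description and derive the quadratic cutoff. We then consider bounds on divergence, molecular clocks and rate variation, and finally the number of reticulations needed to explain a distribution. The \textit{Discussion} records what remains open, and the longer proofs are in the appendices.

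\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick,every node/.style={inner sep=1.5pt,font=\small}]
\begin{scope}
\node (r) at (0,3.6) {$\rho$};
\node (v2) at (-1,1.8) {$v_2$};
\node (v3) at (1,1.8) {$v_3$};
\node (h) at (0,1) {$h_1$};
\node (l2) at (-1.5,0) {$2$};
\node (l1) at (0,0) {$1$};
\node (l3) at (1.5,0) {$3$};
\foreach \p/\k in {r/v2,r/v3,v2/l2,v3/l3,h/l1} \draw[->] (\p)--(\k);
\foreach \p/\k in {v2/h,v3/h} \draw[->,dashed] (\p)--(\k);
\node at (0,-.7) {$\cN_1$};
\end{scope}
\begin{scope}[xshift=5cm]
\node (r) at (0,3.6) {$\rho$};
\node (m) at (-1,2.7) {$m$};
\node (u3) at (1.1,2.2) {$u_3$};
\node (u2) at (1.5,1.2) {$u_2$};
\node (h2) at (-1.7,.9) {$h_2$};
\node (h3) at (-.3,1.7) {$h_3$};
\node (l2) at (-1.7,0) {$2$};
\node (l3) at (-.3,0) {$3$};
\node (l1) at (1.7,0) {$1$};
\foreach \p/\k in {r/m,r/u3,u3/u2,u2/l1,h2/l2,h3/l3} \draw[->] (\p)--(\k);
\foreach \p/\k in {m/h2,m/h3,u2/h2,u3/h3} \draw[->,dashed] (\p)--(\k);
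\node at (0,-.7) {$\cU_1$};
\end{scope}
\begin{scope}[xshift=10cm]
\node (r) at (.4,3.6) {$\rho$};
\node (v) at (-.6,2.9) {$v$};
\node (o) at (1.5,2.4) {$o$};
\node (v2) at (-1.4,2.1) {$v_2$};
\node (v3) at (.1,2.1) {$v_3$};
\node (h1) at (-1.4,.9) {$h_1$};
\node (h2) at (.1,.9) {$h_2$};
\node (h3) at (1.5,.9) {$h_3$};
\node (l1) at (-1.4,0) {$1$};
\node (l2) at (.1,0) {$2$};
\node (l3) at (1.5,0) {$3$};
\foreach \p/\k in {r/v,r/o,v/v2,v/v3,h1/l1,h2/l2,h3/l3} \draw[->] (\p)--(\k);
\foreach \p/\k in {v2/h1,v3/h1,v2/h2,v3/h3,o/h2,o/h3} \draw[->,dashed] (\p)--(\k);
\node at (0,-.7) {$\cV$};
\end{scope}
\end{tikzpicture}
\caption{The triangle $\cN_1$, the donor network $\cU_1$, and a network $\cV$ with three reticulations. Reticulation edges are dashed.}
\label{fig:networks}
\end{figure}

\section{Materials and Methods}

\subsection{Phylogenetic Network Models}

By a \emph{network} we mean a rooted binary phylogenetic network whose leaves include $1$, $2$ and $3$. There is no restriction on its size or level, and any further leaves are marginalized out. A leaf is \emph{admixed} if it descends from a reticulation vertex, and \emph{unadmixed} otherwise.

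Each edge $e$ has a length $t_e\in(0,\infty)$, in expected substitutions per site, and a Fourier parameter $a_e=e^{-4t_e/3}\in(0,1)$. It also has an inheritance probability $\delta_e$. The two edges entering a reticulation have positive inheritance probabilities with sum $1$, and $\delta_e=1$ for all other edges. At each site, every non-root vertex independently retains one incoming edge, choosing $e$ with probability $\delta_e$. The retained edges form a random spanning tree $T$, and the site evolves on $T$ under the Jukes-Cantor model. These are the conventions of \citet{C26}.

\subsection{The Fourier Coordinates}

For vertices $u,v,v'$, not necessarily distinct, let $g(u,v,v')$ be the expected product of the parameters $a_e$ over the smallest subtree of $T$ containing them. Put $g(u,v)=g(u,v,v)$. The states at $u$ and $v$ differ with probability $\frac34(1-g(u,v))$, so their Jukes-Cantor distance is $d(u,v)=-\frac34\log g(u,v)$.

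After the discrete Fourier transform, the site-pattern distribution on $1,2,3$ is equivalent to the point $\q=(x,y,z,w)$, where
\begin{align*}
x&=q_{\mathtt{ACC}}=g(2,3), & y&=q_{\mathtt{CAC}}=g(1,3),\\
z&=q_{\mathtt{CCA}}=g(1,2), & w&=q_{\mathtt{CGT}}=g(1,2,3);
\end{align*}
see \citet{SS05} and \citet[Section~2]{C26}. We say that the network, with its parameters, \emph{realizes} $\q$.

The leaves $1,2,3$ span a subtree of $T$ with three arms. Let $A_i\in(0,1)$ be the product of the Fourier parameters along the arm ending at $i$. Then
\begin{equation}\label{eq:mixture}
\q=\E\,(A_2A_3,\;A_1A_3,\;A_1A_2,\;A_1A_2A_3).
\end{equation}
Put $\nu=1-x-y-z+2w$. For fixed $T$, this is the probability that at most one of three independent events of probabilities $A_1,A_2,A_3$ occurs. Hence every realized point lies in
\[
\cC=\{\q:\ 0<w<\min(x,y,z)\ \text{ and }\ \nu>0\}.
\]
The numbers $w$, $x-w$, $y-w$, $z-w$ and $\nu$ sum to $1$, so $\cC$ is an open simplex inside $(0,1)^4$. For $\q\in\cC$ we define
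\begin{equation}\label{eq:lambda}
\lambda=\frac{w-yz}{x-w}.
\end{equation}

\subsection{The Triangle Networks and the Donor Network}

In $\cN_1$, let $a_1,a_2,a_3$ be the parameters of the leaf edges. Let $a_4$ and $a_6$ belong to $v_2h_1$ and $v_3h_1$, which have inheritance probabilities $\delta$ and $1-\delta$. Let $a_5$ belong to the path from $v_2$ to $v_3$ through the root. We write $t_1,\dots,t_6$ for the corresponding lengths. Then
\begin{equation}\label{eq:triangle}
\begin{aligned}
x&=a_2a_3a_5, & y&=a_1a_3\bigl(\delta a_4a_5+(1-\delta)a_6\bigr),\\
w&=xa_1\bigl(\delta a_4+(1-\delta)a_6\bigr),\qquad & z&=a_1a_2\bigl(\delta a_4+(1-\delta)a_5a_6\bigr).
\end{aligned}
\end{equation}
The set of these points is $\cM_1$, and $\cM_2,\cM_3$ are obtained by permuting the leaves.

\citet[Theorem~3.1]{C26} prove that $\q\in\cM_1$ if and only if $\q\in(0,1)^4$, $x>w$, $w>xy$, $xyz>w^2$ and $w+x(w-y-z)>0$. On $\cC$ the last inequality gives $w-xy>x(z-w)>0$, so
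\begin{equation}\label{eq:M1}
\cM_1=\{\q\in\cC:\ xyz>w^2\ \text{ and }\ w+x(w-y-z)>0\}.
\end{equation}
For $\cM_2$ the last inequality becomes $w+y(w-x-z)>0$, which says that $\lambda>y$. For $\cM_3$ it says that $\lambda>z$. The region where Currie et al.\ identify the hybrid is therefore
\begin{equation}\label{eq:their-region}
\cM_1\setminus(\cM_2\cup\cM_3)=\{\q\in\cM_1:\ \lambda\le\min(y,z)\}.
\end{equation}

The \emph{donor network} $\cU_1$ consists of a path $\rho\to u_3\to u_2\to1$, an edge $\rho\to m$, and edges $m\to h_i$, $u_i\to h_i$ and $h_i\to i$ for $i=2,3$. It is convenient to parameterize it in the limit where the edges $u_3u_2$, $u_21$, $u_2h_2$ and $u_3h_3$ have length zero. Positive lengths are restored in Lemma~\ref{lem:perturb}. Let $a$ be the product of the parameters of the two root edges. Let $mh_i$ have Fourier parameter $b_i$ and inheritance probability $p_i$, and let the edge into leaf $i$ have Fourier parameter $c_i$. Then
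\begin{equation}\label{eq:donor}
\begin{aligned}
z&=c_2(1-p_2+p_2ab_2),\qquad & x-w&=(1-a)\,b_2b_3\,c_2c_3\,p_2p_3,\\
y&=c_3(1-p_3+p_3ab_3), & w-yz&=a\,(x-w).
\end{aligned}
\end{equation}
To obtain the right-hand column, expand $x$, $w$ and $yz$ over the four choices at $h_2$ and $h_3$. The three expansions agree except when both vertices choose $m$, where the terms are $b_2b_3c_2c_3p_2p_3$ times $1$, $a$ and $a^2$, respectively. In particular, $\lambda=a$.

\section{Results}

\subsection{A Semialgebraic Description of the Networks with an Unadmixed Leaf}

There are infinitely many networks in which leaf 1 is unadmixed. Nevertheless, the union of their models is a semialgebraic set with a short description.

\begin{theorem}[Networks with an unadmixed leaf]\label{thm:main}
A point $\q=(x,y,z,w)$ is realized by a network in which leaf $1$ is unadmixed if and only if $\q\in\cC$ and
\begin{align}
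xyz-w^2&\ge0,\label{ineq:cubic}\\
w-yz&>0.\label{ineq:quad}
\end{align}
Such a point is realized by a tree if equality holds in \eqref{ineq:cubic}, and by $\cU_1$ otherwise. Moreover, \eqref{ineq:cubic} holds for every network, whether or not leaf $1$ is unadmixed.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Inequality \eqref{ineq:cubic} is the cubic inequality of \citet{E25}; see \citet{B26} for networks of arbitrary level. We claim no novelty for it, and include a short proof only for completeness.

Inequality \eqref{ineq:quad} says that $\lambda>0$, and the proof explains its meaning. When leaf 1 is unadmixed, $\lambda$ is a weighted average of $e^{-4d(1,v)/3}$ over vertices $v$ of the network. So $\lambda$ measures how far from leaf 1 the network must reach if it is to explain the data without admixture in leaf 1. When $\lambda\le0$, no finite distance is enough.

\subsection{Implications for Identifiability}

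Since $\q\in\cC$ and \eqref{ineq:cubic} hold for all networks, Theorem~\ref{thm:main} immediately gives the following.

\begin{corollary}[Exact criterion for hybrid ancestry]\label{cor:criterion}
Suppose $\q$ is realized by some network. Then leaf $1$ is admixed in every network realizing $\q$ if and only if $w\le yz$.
\end{corollary}

For a distribution in $\cM_1$ there are thus three cases. If $\lambda>\min(y,z)$, another triangle explains it. If $0<\lambda\le\min(y,z)$, the other triangles are excluded, but $\cU_1$ explains it with leaf 1 as the donor. If $\lambda\le0$, leaf 1 has hybrid ancestry in every explanation. We next express the last case in terms of the parameters.

\begin{corollary}[Quadratic cutoff]\label{cor:cutoff}
Let $\q$ be given by \eqref{eq:triangle}. Let $\ell=t_5$ be the distance between the parents, and put
\[
\sigma=\delta a_4+(1-\delta)a_6,\qquad \delta^*=\delta a_4/\sigma,\qquad s=t_1-\tfrac34\log\sigma .
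\]
Then leaf $1$ is admixed in every network realizing $\q$ if and only if
\begin{equation}\label{eq:cutoff}
s\le\tfrac34\log\Bigl(1+4\delta^*(1-\delta^*)\sinh^2\tfrac{2\ell}{3}\Bigr).
\end{equation}
In particular, if $t_1\ge\ell^2/3$, then $\q$ is realized by $\cU_1$, whatever the other parameters are.
\end{corollary}

\begin{proof}
Let $B=a_1\sigma=e^{-4s/3}$ and
\[
K=\delta^*(1-\delta^*)\frac{(1-a_5)^2}{a_5}=4\delta^*(1-\delta^*)\sinh^2\tfrac{2\ell}{3}.
\]
By \eqref{eq:triangle}, $w=Bx$ and
\[
yz=B^2a_2a_3\,(\delta^*a_5+1-\delta^*)\bigl(\delta^*+(1-\delta^*)a_5\bigr)=B^2x(1+K).
\]
So $w\le yz$ if and only if $B(1+K)\ge1$, which is \eqref{eq:cutoff}. The right-hand side of \eqref{eq:cutoff} is at most $\frac32\log\cosh\frac{2\ell}3\le\ell^2/3$, while $s>t_1$. Hence $t_1\ge\ell^2/3$ implies $w>yz$. Since $xyz>w^2$ on $\cM_1$, Theorem~\ref{thm:main} then gives a realization by $\cU_1$.
\end{proof}

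The quantity $s$ is an effective age of the hybridization. As the reticulation edges shrink, $s\to t_1$ and $\delta^*\to\delta$. Table~\ref{tab:cutoffs} compares the two cutoffs for the triangle in Example~\ref{ex:intro}. They are comparable when the parents are highly diverged, and differ by orders of magnitude when the parents are closely related.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
Parental distance $\ell$ & $1$ & $0.1$ & $0.01$ & $0.001$\\ \hline
Among triangles & $0.44$ & $3.2\times10^{-2}$ & $3.1\times10^{-3}$ & $3.1\times10^{-4}$\\
Among all networks & $0.31$ & $3.3\times10^{-3}$ & $3.3\times10^{-5}$ & $3.3\times10^{-7}$
\end{tabular}
\medskip
\caption{The largest $s$ for which the hybrid in Example~\ref{ex:intro} can be identified, computed from \eqref{eq:their-region} and \eqref{eq:cutoff}.}
\label{tab:cutoffs}
\end{table}

When \eqref{eq:cutoff} fails, the two distributions are equal. Therefore no test of the hypothesis that leaf 1 is unadmixed, based on any number of independent sites from these three taxa, has power greater than its significance level at such a triangle.

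\subsection{The Effect of Further Biological Assumptions}

One might hope to exclude the donor network as implausible. A first possibility is to bound the divergence of all species in the history, including the unsampled ones. The next theorem, also proved in Appendix~\ref{app:main}, says exactly what such a bound achieves.

\begin{theorem}[Bounded divergence]\label{thm:radius}
Suppose $\q$ is realized by some network, and let $L>0$. Then $\q$ is realized by a network in which leaf $1$ is unadmixed and $d(1,v)<L$ for all vertices $v$ if and only if $\min(\lambda,y,z)>e^{-4L/3}$.
\end{theorem}

In the notation of Corollary~\ref{cor:cutoff}, a triangle has $\lambda=B-B^2K/(1-B)$. If all its lengths tend to zero in fixed proportions, with $\delta$ fixed, then
\[
-\tfrac34\log\lambda\ \sim\ s+\delta(1-\delta)\,\frac{\ell^2}{s}.
\]
So when $s$ and $\ell$ are small and of the same order, the alternative history needs no divergence of larger order than that of the triangle. Highly diverged lineages become necessary only as $s$ approaches the order of $\ell^2$.

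A second possibility is to assume a molecular clock. Call a network \emph{clock-like} if all directed paths from the root to the leaves have the same length. \citet{C26} show that a clock-like triangle rooted on a leaf edge never lies in the region \eqref{eq:their-region}. We therefore consider triangles rooted between the two parents, as in Figure~\ref{fig:networks}. For these, requiring the alternative to be clock-like recovers no part of \eqref{eq:their-region}.

\begin{theorem}[Molecular clock]\label{thm:clock}
Suppose $\q\in\cM_1\setminus(\cM_2\cup\cM_3)$ is realized by a clock-like $\cN_1$ rooted between the two parents. If $w>yz$, then $\q$ is also realized by a clock-like $\cU_1$.
\end{theorem}

The proof, in Appendix~\ref{app:clock}, gives the parameters used in Example~\ref{ex:intro}.

\begin{remark}[Rate variation]
The criterion $w\le yz$ still certifies hybrid ancestry if rates vary across sites. Suppose that at each site all lengths are multiplied by a random rate $\xi\ge0$, independent of $T$ and not almost surely zero. Suppose leaf 1 is unadmixed. By Theorem~\ref{thm:main}, $w(\xi)>y(\xi)z(\xi)$ for $\xi>0$, and equality holds at $\xi=0$. Both $y(\xi)$ and $z(\xi)$ decrease with $\xi$, so Chebyshev's association inequality gives
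\[
\E\,w(\xi)>\E[y(\xi)z(\xi)]\ge\E\,y(\xi)\;\E\,z(\xi).
\]
\end{remark}

\subsection{The Number of Reticulations}

Let $r(\q)$ be the least number of reticulations in a network realizing $\q$, with $r(\q)=\infty$ if there is no such network. By Theorem~\ref{thm:main}, $r(\q)=\infty$ unless $\q\in\cC$ and $xyz\ge w^2$. On $\cC$, we have $r(\q)=0$ exactly when $xyz=w^2$ (Lemma~\ref{lem:tree}). The next theorem concerns the remaining points.

\begin{theorem}\label{thm:count}
Let $\q\in\cC$ satisfy $xyz>w^2$.
\begin{enumerate}
\item[(a)] $r(\q)=1$ if and only if $\q\in\cM_1\cup\cM_2\cup\cM_3$.
\item[(b)] $r(\q)\le2$ if and only if $w>\min(xy,xz,yz)$.
\item[(c)] If $w<\min(xy,xz,yz)$ and $\nu^2>4(x-w)(yz-w)$, then $r(\q)=3$.
\end{enumerate}
\end{theorem}

\begin{proof}
The ``if'' direction of (a) is clear, and that of (b) follows from Theorem~\ref{thm:main} after permuting the leaves.

For the converses, take a network realizing $\q$. From each leaf $i$, move upward until first reaching a reticulation or the root, and call that vertex $\mathrm{top}(i)$. Suppose $\mathrm{top}(2)=\mathrm{top}(3)$. Then the path between 2 and 3 does not depend on $T$, so $A_2A_3=x$ is constant. By \eqref{eq:mixture},
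\[
w+x(w-y-z)=x\,\E\bigl[A_1(1-A_2)(1-A_3)\bigr]>0.
\]
Thus $\q\in\cM_1$ by \eqref{eq:M1}, and in particular $w>xy$. The other pairs of leaves are symmetric.

With one reticulation there are only two possible tops, so two leaves share a top. This proves (a). With at most two reticulations, either two leaves share a top, or some leaf has the root as its top. In the second case that leaf is unadmixed and Theorem~\ref{thm:main} applies. Either way $w>\min(xy,xz,yz)$, which proves (b).

In (c), the bound $r(\q)\ge3$ follows from (b). Lemma~\ref{lem:three} realizes $\q$ by the network $\cV$, which has three reticulations.
\end{proof}

Unless the taxa are highly diverged, the condition in (b) is automatic. This yields a description of the union of all network models. Recall that $g(i,j)\ge\frac12$ means that sequences $i$ and $j$ differ at no more than $3/8$ of their sites.

\begin{theorem}[All networks, at moderate divergence]\label{thm:all}
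Suppose at least two of $x,y,z$ are at least $\frac12$. Then $\q$ is realized by some network if and only if $\q\in\cC$ and $xyz\ge w^2$, and in that case $r(\q)\le2$. The bound $r(\q)\le 2$ fails on a nonempty open set of realizable points if $\frac12$ is replaced by any smaller constant.
\end{theorem}

\begin{proof}
The conditions are necessary by Theorem~\ref{thm:main}. For sufficiency, permute the leaves so that $x\ge y\ge z$. Then $y\ge\frac12$, and
\[
2(w-yz)=\nu+(x-y)+(2y-1)(1-z)>0.
\]
By Theorem~\ref{thm:main}, a tree or $\cU_1$ realizes $\q$.

For the last statement, let $\frac14<t<\frac12$. Choose $w$ with $t-\frac14<w<t^2$, which is possible since $(t-\frac12)^2>0$. At $\q=(t,t,t,w)$ we have $\nu>\frac12-t>0$, $w^2<t^3$, and
\[
\nu^2-4(x-w)(yz-w)=(1-t)^2(4w+1-4t)>0.
\]
So the hypotheses of Theorem~\ref{thm:count}(c) hold throughout a neighborhood of $\q$, and $t$ may be taken arbitrarily close to $\frac12$.
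\end{proof}

Some restriction on divergence is also needed for the description itself. Networks obey a further constraint, which we prove in Appendix~\ref{app:far}.

\begin{theorem}\label{thm:obstruction}
Suppose $\q$ is realized by some network. Put $\bar x=\max(x-2\sqrt w,0)$, and define $\bar y$ and $\bar z$ in the same way. Then
\[
\bar x+\bar y+\bar z+2\sqrt{\bar x\bar y\bar z}\le1 .
\]
\end{theorem}

For instance, if $0<w<1/576$, then $(\frac13,\frac13,\frac13,w)$ lies in $\cC$ and satisfies \eqref{ineq:cubic}. But $\bar x=\bar y=\bar z>\frac14$, so no network realizes this point or any point close to it. At $w=0$, the boundary of this constraint is $\nu=2\sqrt{xyz}$, which is also the boundary of the condition in Theorem~\ref{thm:count}(c).

\section{Discussion}

For three taxa under the Jukes-Cantor model without coalescence, we have found the precise limit on inferring hybrid ancestry from site patterns. The inequality $q_{\mathtt{CGT}}\le q_{\mathtt{CAC}}q_{\mathtt{CCA}}$ shows that leaf 1 is admixed, with no assumption on the level of the network, on unsampled lineages, or on the distribution of rates across sites. At every other network distribution, a history with at most two reticulations fits the data and leaves leaf 1 unadmixed. In the part of the region of \citet{C26} where $\lambda>0$, the identification of the hybrid therefore depends on a prior restriction of the possible histories. A preference for fewer reticulations is one such restriction, and Theorem~\ref{thm:radius} quantifies another.

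We have not obtained a complete description of the union of all network models at high divergence. Order the leaves so that $x\ge y\ge z$. Then Theorem~\ref{thm:main} settles all points of $\cC$ with $w>yz$. For $w<yz$, we have shown that $\nu^2>4(x-w)(yz-w)$ is sufficient for realizability, and we conjecture that it is also necessary. Theorem~\ref{thm:obstruction} confirms this boundary only in the limit $w\to0$.

Finally, our non-identifiability statements concern the distribution of a single site on three taxa. The networks $\cN_1$ and $\cU_1$ display different collections of metric trees, so the phenomenon differs from that studied by \citet{PS15}. It is closer to the mimicking of one tree by a mixture on another \citep{MS07}. Additional taxa, or linked sites that carry information about individual gene trees, may well separate the two histories.

\begin{thebibliography}{99}

\bibitem[{Baber et~al.(2010)}]{BJT10}
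Baber, R., J.~R. Johnson, and J.~Talbot. 2010. The minimal density of triangles in tripartite graphs. LMS J. Comput. Math. 13:388--413.

\bibitem[{Brits et~al.(2026)}]{B26}
Brits, J., N.~Holtgrefe, L.~van Iersel, and S.~Martin. 2026. On tree-network distinguishability and full identifiability of phylogenetic networks. arXiv:2607.12919.

\bibitem[{Casanellas et~al.(2026)}]{CF26}
Casanellas, M., J.~Fern\'andez-S\'anchez, E.~Gross, B.~Hollering, and S.~Sullivant. 2026. Phylogenetic networks evolving under equivariant models. arXiv:2612.22781.

\bibitem[{Currie et~al.(2026)}]{C26}
Currie, B., A.~K. Englander, J.~A. Esparza-Lozano, E.~Gross, M.~Hill, C.~Long, D.~Olds, K.~O'Connor, U.~Ranasinghe, and C.~Sum. 2026. Semialgebraic conditions for identifying triangles in phylogenetic networks. arXiv:2606.26673.

\bibitem[{Englander et~al.(2025)}]{E25}
Englander, A.~K., M.~Frohn, E.~Gross, N.~Holtgrefe, L.~van Iersel, M.~Jones, and S.~Sullivant. 2025. Identifiability of phylogenetic level-2 networks under the Jukes-Cantor model. bioRxiv preprint.

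\bibitem[{Evans et~al.(2000)}]{EKPS}
Evans, W., C.~Kenyon, Y.~Peres, and L.~J. Schulman. 2000. Broadcasting on trees and the Ising model. Ann. Appl. Probab. 10:410--433.

\bibitem[{Gross and Long(2018)}]{GL18}
Gross, E. and C.~Long. 2018. Distinguishing phylogenetic networks. SIAM J. Appl. Algebra Geom. 2:72--93.

\bibitem[{Gross et~al.(2021)}]{G21}
Gross, E., L.~van Iersel, R.~Janssen, M.~Jones, C.~Long, and Y.~Murakami. 2021. Distinguishing level-1 phylogenetic networks on the basis of data generated by Markov processes. J. Math. Biol. 83:32.

\bibitem[{Harris(1977)}]{H77}
Harris, T.~E. 1977. A correlation inequality for Markov processes in partially ordered state spaces. Ann. Probab. 5:451--454.

\bibitem[{Matsen and Steel(2007)}]{MS07}
Matsen, F.~A. and M.~Steel. 2007. Phylogenetic mixtures on a single tree can mimic a tree of another topology. Syst. Biol. 56:767--775.

\bibitem[{Pardi and Scornavacca(2015)}]{PS15}
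Pardi, F. and C.~Scornavacca. 2015. Reconstructible phylogenetic networks: do not distinguish the indistinguishable. PLoS Comput. Biol. 11:e1004135.

\bibitem[{Patterson et~al.(2012)}]{P12}
Patterson, N., P.~Moorjani, Y.~Luo, S.~Mallick, N.~Rohland, Y.~Zhan, T.~Genschoreck, T.~Webster, and D.~Reich. 2012. Ancient admixture in human history. Genetics 192:1065--1093.

\bibitem[{Sturmfels and Sullivant(2005)}]{SS05}
Sturmfels, B. and S.~Sullivant. 2005. Toric ideals of phylogenetic invariants. J. Comput. Biol. 12:457--481.

\end{thebibliography}

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:radius}}\label{app:main}

Throughout the appendices we write $\alpha=x-w$, $Y=1-y$ and $Z=1-z$. These are positive on $\cC$. Expanding the definitions gives
\begin{equation}\label{eq:identities}
\lambda\alpha=w-yz,\qquad (1-\lambda)\alpha=x-2w+yz,\qquad YZ=\nu+(1-\lambda)\alpha .
\end{equation}

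\subsection{Proof of the ``Only If'' Directions}

The definition of $g$ makes sense on any directed acyclic graph with a single source. List the vertices of such a graph so that parents precede their children. Suppose $u$ comes strictly after both $v$ and $v'$, and write $u_e$ for the tail of an edge $e$ entering $u$. Then
\begin{equation}\label{eq:recursion}
g(u,v,v')=\sum_{e}\delta_ea_e\,g(u_e,v,v'),\qquad g(u,v)=\sum_e\delta_ea_e\,g(u_e,v),
\end{equation}
where the sums are over the edges entering $u$. Indeed, the subtree of $T$ spanned by $u_e,v,v'$ contains only vertices before $u$ and is determined by the choices at such vertices. If $u$ retains $e$, then the subtree spanned by $u,v,v'$ is obtained from it by adding the edge $e$. The second formula is the case $v'=v$.

\begin{lemma}\label{lem:cubic}
Every network satisfies $xyz\ge w^2$.
\end{lemma}

\begin{proof}
We show that $g(u,v,v')^2\le g(u,v)g(u,v')g(v,v')$ for all vertices, by induction on the sum of their positions in the list. If two of the vertices coincide, equality holds. Otherwise let $u$ be the last of the three. By \eqref{eq:recursion}, the induction hypothesis and the Cauchy--Schwarz inequality,
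\begin{align*}
g(u,v,v')&\le\sqrt{g(v,v')}\,\sum_e\delta_ea_e\sqrt{g(u_e,v)\,g(u_e,v')}\\
&\le\sqrt{g(v,v')\,g(u,v)\,g(u,v')}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:average}
If leaf $1$ is unadmixed, then $\lambda$ is a convex combination of the numbers $g(1,v)$, where $v$ ranges over the vertices of the network.
\end{lemma}

\begin{proof}
Let $P$ be the path from the root to leaf 1. It contains no reticulation, so no edge enters $P$ from outside, and $P$ is always part of $T$. Reverse the edges of $P$. The result is a directed acyclic graph whose only source is leaf 1. The distribution of $T$ as an undirected tree is unchanged, and hence so is $g$. List the vertices of the new graph as above, so that leaf 1 comes first.

Define two symmetric functions on pairs of vertices by
\[
F_1(u,v)=g(1,u,v)-g(1,u)g(1,v),\qquad F_2(u,v)=g(u,v)-g(1,u,v).
\]
If $u$ comes after $v$, then it also comes after leaf 1, and \eqref{eq:recursion} gives
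\[
F_k(u,v)=\sum_e\delta_ea_e\,F_k(u_e,v)\qquad(k=1,2).
\]
Starting from the pair $(2,3)$, apply this identity repeatedly to the later vertex of every pair of distinct vertices. Each step lowers the sum of the two positions, so the process terminates. We obtain coefficients $\mu_v\ge0$, not depending on $k$, such that $F_k(2,3)=\sum_v\mu_vF_k(v,v)$. That is,
\[
w-yz=\sum_v\mu_v\bigl(1-g(1,v)\bigr)\,g(1,v),\qquad x-w=\sum_v\mu_v\bigl(1-g(1,v)\bigr).
\]
Since $x-w>0$, dividing the first equation by the second proves the lemma.
\end{proof}

Every $g(1,v)$ is positive, so Lemma~\ref{lem:average} gives $\lambda>0$, which is \eqref{ineq:quad}. With Lemma~\ref{lem:cubic} and the fact that realized points lie in $\cC$, this proves the ``only if'' direction and the last sentence of Theorem~\ref{thm:main}. If in addition $g(1,v)>e^{-4L/3}$ for all $v$, then the same bound holds for $\lambda$, for $y=g(1,3)$ and for $z=g(1,2)$. This is the ``only if'' direction of Theorem~\ref{thm:radius}.

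\subsection{Proof of the ``If'' Directions}

We first dispose of the familiar tree case.

\begin{lemma}\label{lem:tree}
A point $\q\in\cC$ is realized by a tree if and only if $xyz=w^2$. In that case it is realized by a tree in which $g(1,v)\ge\min(y,z)$ for all vertices $v$.
\end{lemma}

\begin{proof}
For a tree, the $A_i$ in \eqref{eq:mixture} are constant, so $xyz=w^2$. Conversely, if $xyz=w^2$, then $A_1=w/x$, $A_2=w/y$ and $A_3=w/z$ lie in $(0,1)$ and satisfy \eqref{eq:mixture}. Root the resulting 3-leaf tree on any edge. Every vertex lies on the path from 1 to 2 or on the path from 1 to 3, which gives the bound.
\end{proof}

Our remaining constructions are first carried out with some edges of length zero or infinity. The next lemma replaces them with admissible edges while keeping the distribution exactly the same. Fix a network, and let $\psi$ be the polynomial map from its Fourier parameters and inheritance probabilities to $\q$.

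\begin{lemma}\label{lem:perturb}
Let $\theta(\q,\varepsilon)$ be a smooth family of real parameter vectors, defined near $(\q_0,0)\in\mathbb R^4\times\mathbb R$, such that $\psi(\theta(\q,0))=\q$ for all $\q$ near $\q_0$. Then for all small $\varepsilon>0$ there are points $\q_\varepsilon$, tending to $\q_0$ as $\varepsilon\to0$, such that $\psi(\theta(\q_\varepsilon,\varepsilon))=\q_0$.
\end{lemma}

\begin{proof}
The derivative of $\psi(\theta(\q,\varepsilon))$ with respect to $\q$ at $(\q_0,0)$ is the identity. Apply the implicit function theorem.
\end{proof}

\begin{lemma}\label{lem:donor}
Let $\q\in\cC$ satisfy $xyz>w^2$ and $w>yz$, and let $\gamma<\min(\lambda,y,z)$. Then $\cU_1$ realizes $\q$ with $g(1,v)>\gamma$ for all vertices $v$.
\end{lemma}

\begin{proof}
We have $\lambda>0$ by hypothesis. Also $\lambda<1$, because
\[
(1-\lambda)\alpha=x+yz-2w\ge2\sqrt{xyz}-2w>0.
\]
Put
\[
R_2=\min\Bigl(Z,\ \frac{(1-\lambda)z}{\lambda}\Bigr),\qquad R_3=\min\Bigl(Y,\ \frac{(1-\lambda)y}{\lambda}\Bigr).
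\]

\medskip\noindent\textbf{Claim:} $(1-\lambda)\alpha<R_2R_3$.

\smallskip\noindent\textit{Proof of Claim.}
There are four possible values of $R_2R_3$, and we treat each using \eqref{eq:identities}.
\begin{itemize}
\item For $YZ$, the inequality says that $\nu>0$.
\item For $Z(1-\lambda)y/\lambda$, it says that $w-yz<y(1-z)$, that is, $w<y$.
\item For $Y(1-\lambda)z/\lambda$, it says in the same way that $w<z$.
\item For $(1-\lambda)^2yz/\lambda^2$, it says that $(\lambda\alpha)^2<yz(1-\lambda)\alpha$. This is $(w-yz)^2<yz(x-2w+yz)$, that is, $w^2<xyz$.
\end{itemize}
All four hold by hypothesis, which proves the claim.

\medskip
Choose $\eta_i\in(0,R_i)$ with $\eta_2\eta_3=(1-\lambda)\alpha$, and set
\[
a=\lambda,\qquad b_2=b_3=1,\qquad c_2=z+\eta_2,\qquad c_3=y+\eta_3,\qquad p_i=\frac{\eta_i}{(1-\lambda)c_i}.
\]
The bound $\eta_2<Z$ gives $c_2<1$, and the bound $\lambda\eta_2<(1-\lambda)z$ gives $p_2<1$. Likewise $c_3,p_3<1$, and all four numbers are positive. The four right-hand sides in \eqref{eq:donor} are now
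\[
c_2-\eta_2=z,\qquad c_3-\eta_3=y,\qquad \frac{\eta_2\eta_3}{1-\lambda}=\alpha,\qquad \lambda\alpha=w-yz.
\]
These four values determine $\q$, so the limiting network realizes $\q$.

Keep $\eta_2$ fixed and let $\eta_3=(1-\lambda)\alpha/\eta_2$. Then all the parameters are smooth functions on a neighborhood of $\q$. Give each root edge the Fourier parameter $\sqrt\lambda$, and give the six edges of length zero the Fourier parameter $1-\varepsilon$. Lemma~\ref{lem:perturb} yields, for all small $\varepsilon>0$, a realization of $\q$ with all lengths positive and finite.

As $\varepsilon\to0$, each $g(1,v)$ tends to one of $1$, $\sqrt\lambda$, $\lambda$, $z/c_2$, $y/c_3$, $z$ or $y$. All of these exceed $\gamma$, so a small enough $\varepsilon$ gives the required bound.
\end{proof}

Lemmas~\ref{lem:tree} and~\ref{lem:donor} complete the proof of Theorem~\ref{thm:main}. In Theorem~\ref{thm:radius}, the point $\q$ lies in $\cC$ and satisfies \eqref{ineq:cubic}, and the assumption $\lambda>e^{-4L/3}$ gives $w>yz$. The same two lemmas, with $\gamma=e^{-4L/3}$, complete its proof.

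\section{Proof of Theorem \ref{thm:clock}}\label{app:clock}

By \eqref{eq:their-region} and the assumption $w>yz$, we have $0<\lambda\le\min(y,z)<1$. Define
\[
\tau=\sqrt{\frac{(1-\lambda)\alpha}{YZ}} .
\]
Since $\nu>0$, the identities \eqref{eq:identities} give $0<\tau<1$. The clock on the triangle enters only through the first of two claims.

\medskip\noindent\textbf{Claim 1:} $(1-\lambda)\alpha>(y-x)(z-x)$.

\smallskip\noindent\textit{Proof of Claim 1.}
The clock gives $a_1a_4=a_2$ and $a_1a_6=a_3$. Hence \eqref{eq:triangle} becomes
\[
y=\delta x+(1-\delta)a_3^2,\qquad z=\delta a_2^2+(1-\delta)x,\qquad w=x\bigl(\delta a_2+(1-\delta)a_3\bigr).
\]
By convexity, $y+z-x=\delta a_2^2+(1-\delta)a_3^2\ge(w/x)^2$. Therefore
\[
(1-\lambda)\alpha-(y-x)(z-x)=x-2w+x(y+z-x)\ge\frac{(x-w)^2}{x}>0 .
\]

\medskip\noindent\textbf{Claim 2:} $\tau>\lambda/(1+\lambda)$.

\smallskip\noindent\textit{Proof of Claim 2.}
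Suppose not, so that
\begin{equation}\label{eq:contrary}
(1-\lambda)\alpha\le\frac{\lambda^2YZ}{(1+\lambda)^2}.
\end{equation}
Since $Y\le1-\lambda$, this gives $(1+\lambda)\alpha\le\lambda^2Z/(1+\lambda)$. Now $x=w+\alpha=yz+(1+\lambda)\alpha$ and $y\ge\lambda$, so
\[
y-x=yZ-(1+\lambda)\alpha\ge\lambda Z-\frac{\lambda^2Z}{1+\lambda}=\frac{\lambda Z}{1+\lambda}.
\]
Symmetrically, $z-x\ge\lambda Y/(1+\lambda)$. Multiplying these bounds and using \eqref{eq:contrary} contradicts Claim 1.

\medskip
We can now construct the network. Set
\[
b=\frac{\tau}{1-\lambda+\lambda\tau},\qquad p_2=\frac{Z}{1-\lambda b},\qquad p_3=\frac{Y}{1-\lambda b}.
\]
The inequality $\tau<1$ is equivalent to $b<1$, and Claim 2 is equivalent to $b>\lambda$. Since $\lambda b<\lambda\le\min(y,z)$, both $p_2$ and $p_3$ lie in $(0,1)$. We also have $b(1-\lambda)/(1-\lambda b)=\tau$.

In \eqref{eq:donor}, take $a=\lambda$, $b_2=b_3=b$ and $c_2=c_3=1$. The left-hand column returns $z$ and $y$. The right-hand column returns
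\[
(1-\lambda)b^2p_2p_3=\frac{\tau^2YZ}{1-\lambda}=\alpha
\]
and $\lambda\alpha$. So these limiting parameters realize $\q$.

They come from the following vertex heights, where the length of an edge is the difference of the heights of its ends. Place $m$ at height $-\frac34\log b$, place the root at height $-\frac38\log(\lambda b)$, and place all other vertices at height $0$. The root is strictly above $m$ because $\lambda<b$.

Finally, raise $h_2$ and $h_3$ to height $\varepsilon$, raise $u_2$ to height $2\varepsilon$, and raise $u_3$ to height $3\varepsilon$. The formulas for $\lambda,b,p_2,p_3$ are smooth near $\q$, and the strict inequalities $0<\lambda<b<1$ and $0<p_i<1$ persist there. By Lemma~\ref{lem:perturb}, a clock-like $\cU_1$ with all lengths positive realizes $\q$. \qed

\section{Highly Diverged Taxa}\label{app:far}

\subsection{A Construction with Three Reticulations}

The network $\cV$ has edges $\rho\to v$, $\rho\to o$, $v\to v_2$, $v\to v_3$, and $h_i\to i$ for $i=1,2,3$. The parents of $h_1$ are $v_2$ and $v_3$. For $i=2,3$, the parents of $h_i$ are $v_i$ and $o$. One may think of $o$ as an unsampled lineage that contributes to both 2 and 3.

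\begin{lemma}\label{lem:three}
If $\q\in\cC$ satisfies $w<yz$ and $\nu^2>4(x-w)(yz-w)$, then $\cV$ realizes $\q$.
\end{lemma}

\begin{proof}
First give the edge $\rho o$ the Fourier parameter $0$, the edge $vv_2$ the parameter $f$, and all other edges the parameter $1$. Let $h_1$ choose $v_2$ with probability $\delta$, and let $h_i$ choose $v_i$ with probability $k_i$ for $i=2,3$. This network realizes $\q$ if
\begin{equation}\label{eq:V}
\begin{aligned}
z&=k_2\bigl(1-(1-\delta)(1-f)\bigr),\qquad & w&=k_2k_3f,\\
y&=k_3\bigl(1-\delta(1-f)\bigr), & \alpha&=(1-k_2)(1-k_3).
\end{aligned}
\end{equation}

Let $D=yz-w>0$, so that $YZ=\alpha+\nu+D$ by \eqref{eq:identities}. Consider the quadratic
\[
Q(\zeta)=YZ\,\zeta^2-(2\alpha+\nu)\zeta+\alpha .
\]
Its discriminant is $\nu^2-4\alpha D>0$, its vertex lies in $(0,1)$, and both $Q(0)=\alpha$ and $Q(1)=D$ are positive. So it has simple roots $\zeta_2<\zeta_3$ in $(0,1)$. Put
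\[
k_2=1-\zeta_2Z\in(z,1),\qquad k_3=1-\zeta_3Y\in(y,1),\qquad f=\frac{w}{k_2k_3}.
\]
Then $0<f<1$, since $w<yz<k_2k_3$. Moreover,
\[
(1-k_2)(1-k_3)=Q(0)=\alpha,\qquad (k_2-z)(k_3-y)=Q(1)=yz-w .
\]
The second equation rearranges to $(1-z/k_2)+(1-y/k_3)=1-f$, and both summands are positive. Hence $\delta=(1-y/k_3)/(1-f)$ lies in $(0,1)$, and all four equations in \eqref{eq:V} hold.

Since the roots are simple, these parameters depend smoothly on $\q$. Replace the Fourier parameters $0$ and $1$ by $\varepsilon$ and $1-\varepsilon$, and apply Lemma~\ref{lem:perturb}.
\end{proof}

At $w=0$ the discriminant of $Q$ is $(1-x-y-z)^2-4xyz$. The same polynomial governs the weightings of a six-vertex graph in the work of \citet{BJT10} on triangle densities in tripartite graphs.

\subsection{Proof of Theorem \ref{thm:obstruction}}

We use the standard percolation representation of symmetric substitution models \citep[see][]{EKPS}. Independently for each non-root vertex $u$, let $u$ point to its parent $u_e$ with probability $\delta_ea_e$, and to nothing with the remaining probability. The root points to nothing. Equivalently, choose $T$ and keep each of its edges $e$ with probability $a_e$.

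Let $W_u$ be the set of vertices reached by following pointers from $u$, including $u$ itself. Two vertices are joined by kept edges exactly when their sets meet. Hence $g(u,v)$ is the probability that $W_u$ meets $W_v$, and $w$ is the probability that both $W_2$ and $W_3$ meet $W_1$.

For a fixed set $\Omega$ of vertices, let $H_\Omega(u)$ be the probability that $W_u$ meets $\Omega$. Let $H_\Omega(u,v)$ be the probability that both $W_u$ and $W_v$ meet $\Omega$. The first claim is a positive correlation property of the kind familiar from \citet{H77}.

\medskip\noindent\textbf{Claim 1:} $H_\Omega(u,v)\ge H_\Omega(u)H_\Omega(v)$.

\smallskip\noindent\textit{Proof of Claim 1.}
This is clear if $u=v$, or if one of the two vertices lies in $\Omega$. Otherwise, list the vertices with parents first, and suppose $u$ comes after $v$. The pointer at $u$ is independent of $W_v$ and the sets $W_{u_e}$. Therefore
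\[
H_\Omega(u,v)=\sum_e\delta_ea_eH_\Omega(u_e,v),\qquad H_\Omega(u)=\sum_e\delta_ea_eH_\Omega(u_e).
\]
The claim follows by induction on the sum of the positions of $u$ and $v$.

\medskip
Let $W_1',W_2',W_3'$ be \emph{independent} random sets, with $W_i'$ distributed as $W_i$. For $i\ne j$, put
\[
H_{ij}=H_{W_i'}(j)=\Pr[\,W_j'\text{ meets }W_i'\mid W_i'\,].
\]

\medskip\noindent\textbf{Claim 2:} If $\{i,j,k\}=\{1,2,3\}$, then $g(i,j)=\Pr[W_i'\text{ meets }W_j']$ and $\E\min(H_{ij},H_{ik})\le\sqrt w$.

\smallskip\noindent\textit{Proof of Claim 2.}
The event $W_i=\Omega$ depends only on the pointers of vertices in $\Omega$. Whether $W_j$ and $W_k$ meet $\Omega$ depends only on the pointers of vertices outside $\Omega$. Conditioning on $W_i$ therefore gives $g(i,j)=\E H_{ij}$ and $w=\E H_{W_i'}(j,k)$. The first equation is the first assertion. By Claim 1, the second gives $w\ge\E[H_{ij}H_{ik}]$, and so
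\[
\E\min(H_{ij},H_{ik})\le\E\sqrt{H_{ij}H_{ik}}\le\sqrt w .
\]

\medskip
Read indices modulo 3. Let $G_i$ be the event that $H_{i,i+1}\ge H_{i,i-1}$, and let $\pi_i$ be its probability. The event $G_i$ depends only on $W_i'$. Now either $G_1$ holds and $G_2$ fails, or $G_1$ fails, or $G_2$ holds. Splitting the event that $W_1'$ meets $W_2'$ accordingly, we get
\[
z\le\pi_1(1-\pi_2)+\E\bigl[H_{12}\mathbf 1_{G_1^c}\bigr]+\E\bigl[H_{21}\mathbf 1_{G_2}\bigr].
\]
On $G_1^c$ we have $H_{12}=\min(H_{12},H_{13})$, and on $G_2$ we have $H_{21}=\min(H_{21},H_{23})$. By Claim 2, each expectation is at most $\sqrt w$. Hence $\bar z\le\pi_1(1-\pi_2)$. In the same way, $\bar x\le\pi_2(1-\pi_3)$ and $\bar y\le\pi_3(1-\pi_1)$.

Put $\Pi=\pi_1\pi_2\pi_3$ and $\Pi'=(1-\pi_1)(1-\pi_2)(1-\pi_3)$. The three upper bounds have sum $1-\Pi-\Pi'$ and product $\Pi\,\Pi'$. Therefore
\[
\bar x+\bar y+\bar z+2\sqrt{\bar x\bar y\bar z}\le1-\bigl(\sqrt{\Pi}-\sqrt{\Pi'}\bigr)^2\le1 .
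\]
This proves Theorem~\ref{thm:obstruction}. \qed

\end{document}
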